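\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{On the complexity of the static state feedback stabilization of 2D Roesser models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural stability of a 2D Roesser model can be tested exactly by linear matrix inequalities (LMIs), which has raised the hope of equally exact and tractable design conditions. We prove that, for discrete, continuous and mixed models with two inputs, the existence of a stabilizing static state feedback is complete for the existential theory of the reals ($\ER$). In the discrete case, it is just as hard to tell the plants that can be made deadbeat from those that cannot be stabilized at all. So, unless $\ER$ is closed under complement, every sufficient LMI condition built in polynomial time fails on some plants having a deadbeat gain. We also locate where the difficulty begins. A classical LMI is exact when one of the two substates is scalar, and the problem is shown to be NP-hard as soon as this substate has two entries, even with one input. However, a discrete single-input plant that can be stabilized with a fixed margin can be stabilized in quasi-polynomial time.
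\end{abstract}

\section{Motivation and introduction}

Repetitive processes, iterative learning schemes and recursive image filters all carry information along two independent directions. Their standard description is the Roesser model
\begin{equation}\label{eq:model}
\begin{bmatrix}\q_1x_1(j_1,j_2)\\ \q_2x_2(j_1,j_2)\end{bmatrix}
=A\begin{bmatrix}x_1(j_1,j_2)\\ x_2(j_1,j_2)\end{bmatrix}+Bu(j_1,j_2),
\end{equation}
with substates $x_i\in\R^{k_i}$, order $k=k_1+k_2$ and input $u\in\R^m$. Each $\q_i$ is the forward shift or the derivative in direction $i$. Accordingly, the \emph{type} of the model is discrete, continuous or mixed. We study static state feedback $u=Kx$, where $x$ stacks $x_1$ and $x_2$ and where $K\in\R^{m\times k}$ is free of any constraint. The closed-loop matrix is $\cA=A+BK$, with blocks $\cA_{ij}$.

Let $\cD_i$ be the open unit disc if $\q_i$ is a shift, and the open left half-plane otherwise. Let $\cD_i^C$ be its complement in $\C\cup\{\infty\}$. The matrix $\cA$ is \emph{(structurally) stable} if the eigenvalues of $\cA_{22}$ lie in $\cD_2$ and those of
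\[
M(\lambda)=\cA_{11}+\cA_{12}(\lambda I-\cA_{22})^{-1}\cA_{21}
\]
lie in $\cD_1$ for every $\lambda\in\cD_2^C$, or equivalently for every $\lambda$ on its boundary (see \cite{BHYM}). The plant $(A,B)$ is \emph{stabilizable} if $A+BK$ is stable for some $K$.

In the discrete case we write $Z(z,w)=zI_{k_1}\oplus wI_{k_2}$ and
\[
\chi(z,w)=\det(I-Z(z,w)\cA),\qquad \mu(\cA)=\max_{|z|\le1,\,|w|\le1}\rho(Z(z,w)\cA),
\]
where $\rho$ is the spectral radius. By homogeneity, for every $\gamma>0$,
\begin{equation}\label{eq:mu}
\mu(\cA)<1/\gamma\iff \chi(z,w)\ne0\ \text{ whenever } |z|\le\gamma,\ |w|\le\gamma .
\end{equation}
A Schur complement shows that stability means $\mu(\cA)<1$. The best possible case is $\mu(\cA)=0$, that is $\chi\equiv1$. The gain is then called \emph{deadbeat}.

The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. In decision problems, $A$ and $B$ are rational. Our main result is the following.

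\begin{theorem}\label{th:main}
\textup{(i)} For discrete plants with $m=2$ inputs and integer entries of modulus $O(k^2)$, it is $\ER$-hard to distinguish between these two situations:
\begin{itemize}
\item $\mu(A+BK)=0$ for some $K$;
\item $\mu(A+BK)>1$ for every $K$.
\end{itemize}
\textup{(ii)} For each type and each fixed $m\ge2$, stabilizability is $\ER$-complete.
\end{theorem}

Both $k_1$ and $k_2$ grow in Theorem~\ref{th:main}, whereas one of them is often small in applications. For $k_2=1$, stabilizability is a single LMI (Lemma~\ref{lem:scalar} below). The next result shows that the difficulty starts right after this case.

\begin{theorem}\label{th:two}
For each type, stabilizability is NP-hard for plants with $k_2=2$ and $m=1$.
\end{theorem}

The plants used for Theorem~\ref{th:two} have exponentially small stability margins. With one input, a fixed margin does make the design easier.

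\begin{theorem}\label{th:qp}
There is an algorithm which takes a discrete single-input plant and a number $\varepsilon\in\{1/2,1/3,\dots\}$, and which either returns a stabilizing gain or correctly reports that $\mu(A+BK)>1-\varepsilon$ for every $K$. It solves
\[
\exp\big(O(\varepsilon^{-2}\log^3(k/\varepsilon))\big)
\]
linear programs, each built in time polynomial in $1/\varepsilon$ and in the size of the data.
\end{theorem}

Exact LMI tests for the stability of a \emph{given} 2D model were obtained in \cite{Bliman,Ebihara,CM,TAC16}. Bachelier, Henrion, Yeganefar and Mehdi \cite{BHYM} examined the polynomial Lyapunov matrices behind one such hierarchy of tests. Their declared motivation was synthesis, and they point to \cite{nDS15} for a necessary and sufficient LMI condition for state feedback. In dimension one, the change of variable $Y=KX$ makes the passage from analysis to design free of cost \cite{BEFB}. Theorem~\ref{th:main} shows that, under a standard complexity assumption, no such passage exists in dimension two. We do not examine the particular condition of \cite{nDS15}. Our conclusions (Corollary~\ref{cor:lmi}) hold however the LMIs are derived.

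Earlier hardness results concern constrained gains or simultaneous stabilization \cite{BT}, an unbounded number of directions \cite{TO}, or pole placement by output feedback \cite{Fu}. The closest works are the recent proofs that 1D static \emph{output} feedback stabilization is NP-hard \cite{Lofberg,ACNT,BS}; see also \cite{Liu}. In (\ref{eq:model}) the whole state is measured, and our first step is to show that the second direction can make chosen measurements useless. Combined with those works, this step already yields plain NP-hardness. The deadbeat gap, the completeness for $\ER$ and the value $k_2=2$ need the further constructions given below, which do not rely on them.

\section{Known results}

This section gathers the outside material needed in the proofs.

\begin{theorem}\label{th:inv}
\textup{\cite{AAM}} It is $\ER$-complete to decide whether a system of equations of the forms $v_i=1$, $v_i+v_j=v_l$, $v_iv_j=1$ has a solution with all $v_i\in[1/2,2]$.
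\end{theorem}

\begin{theorem}\label{th:verif}
\textup{\cite{EHM}} A problem belongs to $\ER$ if its positive instances are exactly those having a certificate, made of polynomially many real numbers, that an algorithm checks in polynomially many steps using exact real arithmetic and comparisons.
\end{theorem}

\begin{theorem}\label{th:jpt}
\textup{(Special case of \cite{JPT})} Let $P$ be a polynomial of degree at most $4$ in $\nu\ge2$ variables, with integer coefficients of modulus at most $h$, where $h\ge2\nu+2$. If $P$ is positive on the unit sphere, then $P\ge(16\cdot4^\nu h)^{-\nu8^\nu}$ there.
\end{theorem}

We also use the maximum principle for the spectral radius of a holomorphic matrix function \cite{Vesentini}, and the NP-completeness of Subset Sum and of the splitting of triples \cite{GJ}. The next lemma is classical (see \cite{AAJM} for the analysis part).

\begin{lemma}\label{lem:scalar}
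For a discrete plant with $k_2=1$, the stabilizing gains are the matrices $YX^{-1}$, where $X=X_1\oplus X_2$ is symmetric with blocks of sizes $k_1$ and $1$, and
\[
\begin{bmatrix}X&AX+BY\\(AX+BY)^T&X\end{bmatrix}>0 .
\]
\end{lemma}

{\bf Proof.} By (\ref{eq:mu}), $\cA$ is stable if and only if $\rho(\cA_{11})<1$ and the scalar function $\cA_{22}+\cA_{21}(\lambda I-\cA_{11})^{-1}\cA_{12}$ has $H_\infty$ norm less than $1$. By the bounded real lemma, this means $\cA X\cA^T<X$ for a block-diagonal $X>0$. Put $Y=KX$.~$\Box$

\section{Quadratic equations as a feedback problem}

All the plants of this section are discrete. We first hide the state of a 1D system inside a Roesser model. Take $F\in\R^{n\times n}$, $G\in\R^{n\times m}$ and $H\in\R^{p\times n}$, and consider
\begin{equation}\label{eq:embed}
\begin{aligned}
\q_1y&=H(\xi+Gv),&\qquad \q_2v&=u,\\
\q_1\xi&=F\eta,& \q_2\eta&=\xi+Gv,
\end{aligned}
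\end{equation}
with $x_1=(y,\xi)\in\R^{p+n}$ and $x_2=(v,\eta)\in\R^{m+n}$. A general state feedback reads $u=K_0y+K_1\xi+K_2v+K_3\eta$.

\begin{lemma}\label{lem:embed}
For the plant \textup{(\ref{eq:embed})} and every gain,
\[
\mu(A+BK)^2\ge\rho(F+GK_0H),
\]
with equality if $K_1$, $K_2$ and $K_3$ vanish.
\end{lemma}

{\bf Proof.} For $\tau\in\C$, let $\cA(\tau)$ be the closed-loop matrix for the gain $(K_0,\tau K_1,\tau K_2,\tau^2K_3)$. For $\tau\neq0$, let $T$ multiply $y,\xi,v,\eta$ by $1,\tau,\tau,\tau^2$ respectively. Inspection of the four block rows gives
\[
T^{-1}Z(\tau^{-1},\tau)\,\cA(1)\,T=\cA(\tau).
\]
Hence $\rho(\cA(\tau))\le\mu(\cA(1))$ for $|\tau|=1$. Since $\cA(\tau)$ is polynomial in $\tau$, the maximum principle gives $\rho(\cA(0))\le\mu(\cA(1))$.

With $\zeta=\xi+Gv$, the eigenvalue equations of $Z(z,w)\cA(0)$ are
\[
\lambda y=zH\zeta,\qquad\lambda\xi=zF\eta,\qquad\lambda v=wK_0y,\qquad\lambda\eta=w\zeta .
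\]
For $\lambda\ne0$, they have a nonzero solution if and only if $\lambda^2\zeta=zw(F+GK_0H)\zeta$ for some $\zeta\ne0$. Thus $\mu(\cA(0))^2=\rho(\cA(0))^2=\rho(F+GK_0H)$.~$\Box$

\medskip
We now choose $(F,G,H)$. A system of equations
\begin{equation}\label{eq:quad}
\sum_{1\le i\le j\le N}e^{(l)}_{ij}x_ix_j=c_l,\qquad l=1,2,\dots,
\end{equation}
in an unknown $x\in\R^N$ is called \emph{admissible} if:
\begin{itemize}
\item the $e^{(l)}_{ij}$ and $c_l$ are integers of modulus at most $6$;
\item one of the equations is $x_1^2=1$;
\item each equation has a \emph{private} monomial, that is, one with coefficient $\pm1$ which occurs in no other equation.
\end{itemize}
An \emph{approximate solution} is a vector that satisfies each equation with an error of at most $1/2$. The next theorem is the key step towards Theorem~\ref{th:main}.

\begin{theorem}\label{th:key}
From an admissible system one can build in polynomial time a discrete two-input plant of order $k=O(N^2)$, with integer entries of modulus $O(k^2)$, and select $N$ entries of the gain, forming a vector $a(K)\in\R^N$, such that:
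\begin{itemize}
\item[\textup{(a)}] for every solution $x$, there is a deadbeat gain $K$ with $a(K)=x$, all of whose entries are among $0$, the $x_i$ and the $x_ix_j$;
\item[\textup{(b)}] if $\mu(A+BK)\le1$, then a positive multiple of $a(K)$ is an approximate solution.
\end{itemize}
\end{theorem}

{\bf Proof.} Replace each $x_ix_j$ in (\ref{eq:quad}) by the entry $W_{ij}$ of a symmetric matrix, and solve each equation for its private entry. The solutions of this linear system are the matrices
\begin{equation}\label{eq:W}
W=W_0+\sum_{l\ge1}\omega_lW_l,
\end{equation}
where the $\omega_l$ are the non-private entries $W_{ij}$ with $i\le j$. The matrices $W_l$, $l\ge0$, are symmetric with integer entries of modulus at most $6$.

Put $\alpha_i=5Ni$ and $\beta_j=N+j$ for $1\le i,j\le N$. Division by $5N$ shows that the $N^2$ numbers $\alpha_i+\beta_j$ are distinct, and that the four sets
\begin{equation}\label{eq:sets}
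\{\alpha_i\},\qquad\{\beta_j\},\qquad\{\alpha_i+\beta_j\},\qquad\{\alpha_i+\beta_j+\beta_{j'}\}
\end{equation}
are pairwise disjoint. To an $N\times N$ matrix $V$ attach the polynomial $[V](t)=\sum_{i,j}V_{ij}t^{\alpha_i+\beta_j}$.

Let $t$ denote the 1D unit delay. Define two scalar signals $\ell_1,\ell_2$ by
\[
(1+[W_0](t))\,\ell_1=u_1,\qquad \ell_2=u_2,
\]
and take as outputs all the signals
\[
-t^{\alpha_i}\ell_1,\qquad -[W_l](t)\,\ell_1\quad(l\ge1),\qquad -t^{\beta_j}\ell_2 .
\]
As the state, use the last $5N^2+2N$ values of $\ell_1$ and the last $2N$ values of $\ell_2$. This gives a realization $(F,G,H)$ of order $n=5N^2+4N$, with $O(N^2)$ outputs and integer entries of modulus at most $6$. The two columns of $G$ are coordinate vectors.

Write the first row of an output gain $K_0$ as $(\tilde a_i,\omega_l,b_j)$ and the second as $(a_i,\tilde\omega_l,\tilde b_j)$. Set $a(t)=\sum a_it^{\alpha_i}$ and $b(t)=\sum b_jt^{\beta_j}$, and define $\tilde a(t)$ and $\tilde b(t)$ likewise. Let $W$ be given by (\ref{eq:W}) and let $\tilde W=\sum_{l\geq1}\tilde\omega_lW_l$. The equations of the delay lines form a unit triangular block. Eliminating them gives
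\begin{align}
\det(I-t(F+GK_0H))&=\det\begin{bmatrix}1+[W]+\tilde a&b\\ a+[\tilde W]&1+\tilde b\end{bmatrix}\notag\\
&=1+\tilde a+\tilde b+\big([W]+\tilde a\tilde b-ab\big)+\big([W]\tilde b-[\tilde W]b\big).\label{eq:det}
\end{align}
The four nonconstant groups in (\ref{eq:det}) have their exponents in the four respective sets (\ref{eq:sets}). Therefore each of the numbers
\begin{equation}\label{eq:coef}
\tilde a_i,\qquad\tilde b_j,\qquad W_{ij}+\tilde a_i\tilde b_j-a_ib_j
\end{equation}
is a nonconstant coefficient of this determinant.

Put $\theta=1/(36N^2)$ and $R=2n/\theta$. The required plant is (\ref{eq:embed}) built on $(RF,RG,H)$, and $a(K)=(a_1,\dots,a_N)$. Its order and its entries have the announced sizes.

(a) Take $a_i=b_i=x_i$ and $W=xx^T$, and let all the other entries of $K$ be zero. Then (\ref{eq:det}) equals $1$, and Lemma~\ref{lem:embed} gives $\mu=0$.

(b) By Lemma~\ref{lem:embed}, $\rho(F+GK_0H)\le1/R$. For $j\ge1$, the coefficient of $t^j$ in (\ref{eq:det}) thus has modulus at most $\binom njR^{-j}\le\theta/2$. From (\ref{eq:coef}) we get
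\[
|W_{ij}-a_ib_j|\le\theta/2+\theta^2/4\le\theta .
\]
As $W$ is symmetric, $|a_ib_j-a_jb_i|\le2\theta$. Let $i_0$ maximize $|a_i|$. Since $W_{11}=1$, we have $a_{i_0}\ne0$. With $\kappa=b_{i_0}/a_{i_0}$, it follows that $|b_j-\kappa a_j|\le2\theta/|a_{i_0}|$, and so
\[
|W_{ij}-\kappa a_ia_j|\le3\theta\qquad\text{for all }i,j.
\]
The case $i=j=1$ shows that $\kappa>0$. Since $W$ solves the linearized equations, the vector $\sqrt\kappa\,a(K)$ satisfies (\ref{eq:quad}) with errors of at most $6N^2\cdot3\theta=1/2$.~$\Box$

\medskip
The second input is what produces the products $a_ib_j$. With one input, as in the 1D constructions of \cite{Lofberg,BS}, the characteristic polynomial is affine in the gain, and deadbeat gains are found by linear algebra.

\section{Stabilization of the 2D Roesser models}

We now prove the results stated in the introduction, starting with a reduction to the discrete case.

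\subsection{Continuous and mixed models}

\begin{lemma}\label{lem:cayley}
A rational plant of one type can be converted in polynomial time into a rational plant of any other type, with the same $k_1$, $k_2$ and $m$, which is stabilizable if and only if the first one is.
\end{lemma}

{\bf Proof.} Call a $k$-dimensional subspace of $\R^k\times\R^k$ stable if its complexification contains no nonzero pair $(x,x^+)$ with $x_i^+=\lambda_ix_i$ and $\lambda_i\in\cD_i^C$ for $i=1,2$. For $\lambda_i=\infty$ the equation is read as $x_i=0$. Taking $\lambda_1=\lambda_2=\infty$ shows that a stable subspace is the graph of a matrix. The graph of $\cA$ is stable exactly when $\cA$ is: the value $\lambda_1=\infty$ gives the condition on $\cA_{22}$, and the finite values then give the condition on $M$. So the plant is stabilizable if and only if the range of
\[
\Pi=\begin{bmatrix}I&0\\A&B\end{bmatrix}
\]
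contains a stable subspace.

Let $\Theta$ act as $(x_i,x_i^+)\mapsto(x_i+x_i^+,\,x_i^+-x_i)$ in each direction to be changed from discrete to continuous, as the inverse map for the opposite change, and as the identity otherwise. The map $\lambda\mapsto(\lambda-1)/(\lambda+1)$ sends the discrete region $\cD_i^C$ onto the continuous one. Hence $\Theta$ is a bijection between the stable subspaces of the two types.

If the upper block of $\Theta\Pi$ has rank $k$, column operations turn it into $[I\ \,0]$, and the lower block is then the new plant. Otherwise the range of $\Theta\Pi$ contains no graph, so the given plant is not stabilizable, and we return $(2I,0)$.~$\Box$

\subsection{Models with two inputs}

{\bf Proof of Theorem~\ref{th:main}.} (i) Start from a system as in Theorem~\ref{th:inv}. With a new variable $v_0$, replace its equations by the quadratic forms
\[
v_0v_i-v_0^2,\qquad v_0(v_i+v_j-v_l),\qquad v_iv_j-v_0^2 .
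\]
For each original variable $v_i$, add a variable $\hat v_i$ and the form $(2v_i-v_0)(2v_0-v_i)-\hat v_i^2$. Call all these forms $f_1,\dots,f_s$, and gather all the variables in $v\in\R^\nu$. A common zero with $v_0=0$ is trivial, because of the added forms. For $v_0=1$, the added forms express $v_i\in[1/2,2]$. So the instance is positive if and only if the $f_i$ have a nontrivial common real zero.

Let $h\ge2\nu+2$ be an integer of polynomial magnitude which bounds the coefficients of $\sum f_i^2$. Let $L$ be the least integer with $2^L\ge\nu8^\nu(4+2\nu+h)+s$. It is polynomially bounded. For a negative instance, Theorem~\ref{th:jpt} gives
\begin{equation}\label{eq:gap}
\sum_if_i(v)^2\ge2^{-2^L}\|v\|^4\qquad\text{for all }v .
\end{equation}
We magnify this gap by repeated squaring, a usual device for $\ER$ \cite{SS}. In the unknowns $(y_0,\dots,y_L,v,o_0,\dots,o_s)$, consider
\begin{equation}\label{eq:robust}
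\begin{gathered}
y_0^2=1,\qquad y_0y_1=6,\qquad y_0y_{j+1}-y_j^2=0\quad(1\le j<L),\\
y_L^2-\|v\|^2=0,\qquad o_i^2=0\quad(0\le i\le s),\\
o_0o_i+f_i(v)=0\quad(1\le i\le s).
\end{gathered}
\end{equation}
The first monomial of each equation is private, so the system is admissible. For a positive instance it has an exact solution, since a nontrivial zero of the $f_i$ can be rescaled.

Suppose that the instance is negative and that (\ref{eq:robust}) has an approximate solution. Then $|y_0|\le5/4$ and $|y_1|\ge4$. Inductively,
\[
|y_{j+1}|\ge\tfrac45\big(y_j^2-\tfrac12\big)\ge y_j^2/2,\qquad\text{so that}\qquad |y_j|\ge2\cdot2^{2^{j-1}} .
\]
Thus $\|v\|^2\ge2^{2^L}$, and (\ref{eq:gap}) gives $\sum f_i(v)^2\ge2^{2^L}>s$. But $|o_0o_i|\le1/2$, so $|f_i(v)|\le1$ for each $i$. This is a contradiction.

The plant of Theorem~\ref{th:key} therefore has a deadbeat gain if the instance is positive, and satisfies $\mu>1$ for every gain if it is negative.

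(ii) By Lemma~\ref{lem:cayley}, it suffices to treat discrete plants. Hardness follows from (i), after adding zero columns to $B$ if $m>2$. For membership, use $K$ as the certificate in Theorem~\ref{th:verif}. On the unit circle $M(1/\lambda)=\overline{M(\lambda)}$. By continuity of the eigenvalues, $\cA$ is stable if and only if $\rho(\cA_{22})<1$, $\rho(M(1))<1$ and
\[
\det\big(I-M(\lambda)\otimes M(1/\lambda)\big)\ne0\qquad\text{for }|\lambda|=1 .
\]
The first two conditions are checked by the Schur--Cohn test. Once denominators are cleared, the third concerns a polynomial of degree at most $2k_1^2k_2$, which is computed by interpolation. It is checked by a M\"obius substitution and Sturm's algorithm. All of this takes polynomially many arithmetic operations and comparisons.~$\Box$

\medskip
Here are the consequences for design. The last one needs no complexity assumption.

\begin{corollary}\label{cor:lmi}
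The following statements hold for discrete two-input plants.
\begin{itemize}
\item[\textup{(1)}] Suppose that a polynomial-time algorithm attaches to each plant a strict LMI with rational data, whose feasibility implies stabilizability. Unless $\ER$ is closed under complement, this LMI is infeasible for some plant that has a deadbeat gain.
\item[\textup{(2)}] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a stabilizing gain for every plant that has a deadbeat gain with entries in $\{-1,0,1\}$.
\item[\textup{(3)}] For each $N$, there is a plant of order $O(N^2)$ whose set of stabilizing gains has at least $2^N$ connected components. This set is not a union of fewer than $2^N$ continuous images of solution sets of LMIs, whatever their sizes.
\end{itemize}
\end{corollary}

{\bf Proof.} (1) Otherwise, Theorem~\ref{th:main}(i) reduces every problem of $\ER$ to the feasibility of an LMI $G_0+\sum_iy_iG_i>0$. By convex separation, this LMI is infeasible if and only if some square matrix $V$ satisfies
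\[
\operatorname{tr}(VV^T)=1,\qquad \operatorname{tr}(G_0VV^T)\le0,\qquad \operatorname{tr}(G_iVV^T)=0\quad(i\ge1).
\]
So infeasibility is also in $\ER$.

(2) Given triples $\{i,j,j'\}$, indexed by $l\geq1$, it is NP-complete to decide whether signs can be assigned to the elements so that no triple has constant sign. Use the admissible system
\[
x_i^2=1,\qquad o_0^2=0,\qquad o_l^2=0,\qquad o_0o_l+x_ix_j+x_jx_{j'}+x_{j'}x_i=-1 .
\]
A valid assignment solves it, and Theorem~\ref{th:key}(a) gives a deadbeat gain with entries in $\{-1,0,1\}$. In an approximate solution, a triple of constant sign would make the last left-hand side at least $1$, which is impossible. By Theorem~\ref{th:key}(b), a valid assignment can thus be read from the signs of $a(K)$, for any stabilizing $K$.

(3) Use the system $x_i^2=1$, $1\le i\le N$. By (b), no entry of $a(K)$ vanishes on the set of stabilizing gains. By (a), all $2^N$ sign patterns occur. Finally, a continuous image of a convex set is connected.~$\Box$

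\medskip
In particular, consider a nested hierarchy of sufficient strict LMI conditions, each built in time polynomial in its level and in the size of the data. The hierarchy may be exact in the limit. Under the assumption of (1), however, the required level has no polynomial bound, even for plants with a deadbeat gain. Disconnectedness as in (3) was known for decentralized 1D gains \cite{FL}; see also \cite{Obstr} for obstructions to convexification.

\subsection{Models with one input}

The next proof uses two known ideas. One is the rigidity of a holomorphic pair of roots in the disc whose product is a given inner function, familiar from the theory of the symmetrized bidisc \cite{ALY}. The other is the encoding of Subset Sum by polynomial interpolation with errors \cite{GRS}.

\medskip
{\bf Proof of Theorem~\ref{th:two}.} By Lemma~\ref{lem:cayley}, we work with discrete plants. An instance of Subset Sum consists of positive integers $e_0,e_1,\dots,e_n$ with $n\ge2$. It is positive if a subfamily of $e_1,\dots,e_n$ has sum $e_0$. There are four steps.

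\medskip
{\bf i) The data.} Let $E=1+e_0+\dots+e_n$. For $j=(i,\beta)\in\{1,\dots,n\}\times\{0,1\}$, put $\nu_j=3^iE+\beta e_i$. Put also $\nu_0=E\sum_{i=1}^n3^i+e_0$. By reduction modulo $E$ and uniqueness of the expansion in base $3$, the instance is positive if and only if some index set $J$ satisfies $\sum_{j\in J}\nu_j=\nu_0$. Moreover, such a set contains exactly one index $(i,\beta)$ for each $i$.

Let $\theta_i=(2i-1)\pi/(2n)$, so that $z^{2n}+1=\prod_{i=1}^n(z^2-2z\cos\theta_i+1)$. Let $Q=16^n$, and choose a multiple $\kappa_i$ of $1/Q$ within $1/Q$ of $2\cos\theta_i$. Set
\[
h=\frac1{Q\,(1+\nu_0+\sum_j\nu_j)},\qquad \xi_{(i,\beta)}=\kappa_i+h\nu_{(i,\beta)},\qquad g=\sum_i\kappa_i+h\nu_0 .
\]
The $\xi_j$ and $g$ are integer multiples of $h$. Reduction modulo $1/Q$ shows that $g\ne0$ and, with the preceding paragraph, that
\begin{equation}\label{eq:ss}
\sum_{j\in J}\xi_j=g\iff\sum_{j\in J}\nu_j=\nu_0 .
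\end{equation}
We have $|\xi_{(i,\beta)}-2\cos\theta_i|\le2/Q$. The numbers $\pm2$ and $2\cos\theta_i$ are at mutual distances at least $1/n^2>4/Q$. So the $\xi_j$ are distinct points of $(-2,2)$. Put
\[
\phi_j=z^2-\xi_jz+1,\qquad\Phi_J=\prod_{j\in J}\phi_j,\qquad\Phi=\prod_{\text{all }j}\phi_j .
\]
The $4n$ roots of $\Phi$ are distinct and lie on the unit circle. Finally, let $r=2n-2$ and $d=z^r\Phi$, and let $f$ be the rational polynomial of degree at most $6n-2$ such that
\begin{equation}\label{eq:f}
f\equiv z^r/g\pmod{z^{r+1}},\qquad f\equiv z^{r+1}\pmod\Phi .
\end{equation}

\medskip
{\bf ii) The plant.} Take $x_2=(\ell_1,\ell_2)$ and let $z$ denote the unit delay in direction $1$. The substate $x_1$ stores $z^i\ell_1$ and $z^i\ell_2$ for $1\le i\le8n$, and $z^iu$ for $1\le i\le2n$. The equations in direction $2$ are
\[
\q_2\ell_1=f(z)\ell_1+d(z)\ell_2,\qquad \q_2\ell_2=g\ell_2+zu .
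\]
This is a plant $(A,B)$ with $k_1=18n$, $k_2=2$ and $m=1$, computable in polynomial time. Its static state feedbacks are exactly the relations
\[
X_1(z)\ell_1+X_2(z)\ell_2+a(z)u=0,
\]
where $X_1,X_2,a$ are real polynomials with $\deg X_1,\deg X_2\le8n$, $\deg a\le2n$ and $a(0)=1$. Eliminating the delay lines, we get
\[
\chi(z,w)=\det\begin{bmatrix}1-wf&-wd&0\\0&1-wg&-wz\\X_1&X_2&a\end{bmatrix}=w^2p(z,1/w),
\]
where
\begin{equation}\label{eq:p}
p(z,\lambda)=a\,(\lambda-f)(\lambda-g)+zX_2\,(\lambda-f)+zdX_1 .
\end{equation}
Write $p=a\lambda^2-b\lambda+c$. The polynomials $b$ and $c$ have degree at most $14n$. Since $z^{r+1}\Phi$ divides $p(z,f(z))$, relations (\ref{eq:f}) and (\ref{eq:p}) give, for every gain,
\begin{equation}\label{eq:constraints}
b(0)=g,\qquad c\equiv z^r\!\!\pmod{z^{r+1}},\qquad p(\zeta,\zeta^{r+1})=0\ \text{ if }\Phi(\zeta)=0 .
\end{equation}

\medskip
{\bf iii) A positive instance gives a gain with $\mu\le1$.} Let $J$ satisfy both sides of (\ref{eq:ss}), and put
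\[
a=\Phi/\Phi_J,\qquad s=(z^{2n}+1-\Phi_J)/z,\qquad p=a\,(\lambda^2-s\lambda+z^r).
\]
Then $s$ is a polynomial of degree at most $r$, with $s(0)=g$. By (\ref{eq:f}), the polynomial $p(z,f)=a(f^2-sf+z^r)$ is divisible by $z^{r+1}$, and modulo $\Phi$ it equals $z^ra\Phi_J\equiv0$. So $p$ has the form (\ref{eq:p}), with
\[
X_2=a\,(f+g-s)/z,\qquad X_1=p(z,f)/(zd).
\]
Both are polynomials of degree at most $8n$.

On the unit circle, $z^{-r/2}s=z^n+z^{-n}-\prod_{j\in J}(z+z^{-1}-\xi_j)$ is real. Comparing $\Phi_J$ with $z^{2n}+1$ factor by factor gives $|s|\le n4^{n-1}\cdot2/Q\le2$ there. So both roots of $\lambda^2-s\lambda+z^r$ have modulus $1$ when $|z|=1$. By the maximum principle, they have modulus at most $1$ when $|z|\le1$. As $a$ has no zero in the open disc, $\chi$ has none in the open bidisc. By (\ref{eq:mu}), $\mu\le1$.

\medskip
{\bf iv) A gain with $\mu$ close enough to $1$ forces a positive instance.} Let $0<\eta\le1/2$ and $\gamma=1-\eta$, and assume that $\mu(A+BK)<1/\gamma$. We write $O^*(x)$ for a quantity of modulus at most $2^{\sigma}x$, where $\sigma$ is a fixed polynomial in the bit length of the instance, independent of $\eta$ and $K$. The reciprocals of the distances between the roots of $\Phi$ are $O^*(1)$, and so is $1/h$.

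Put $\hat a(z)=a(\gamma z)$, $\hat b(z)=\gamma b(\gamma z)$ and $\hat c(z)=\gamma^2c(\gamma z)$. By (\ref{eq:mu}), $\hat a$ has no zero in the closed unit disc. At each point of this disc,
\[
S=\hat b/\hat a=\lambda_1+\lambda_2,\qquad P=\hat c/\hat a=\lambda_1\lambda_2,\qquad\text{with }|\lambda_1|,|\lambda_2|<1 .
\]
Since $\hat a(0)=1$, we have $|\hat a|\le2^{2n}$ on the disc. Hence the coefficients of $\hat a,\hat b,\hat c$ are $O^*(1)$, and they differ from those of $a,b,c$ by $O^*(\eta)$.

By (\ref{eq:constraints}), the Taylor coefficient of $z^r$ in $P$ is $\gamma^{r+2}$. In the normalized $L^2$ norm of the circle, this gives
\[
\|P-z^r\|^2\le2-2\gamma^{r+2}=O^*(\eta).
\]
Next, $S-P\bar S=\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2)$ has modulus at most $2(1-|P|)$. Therefore, on the circle,
\[
|S-z^r\bar S|\le2(1-|P|)+2|P-z^r|\le4|P-z^r| .
\]
The function $z^r\bar S$ has no Fourier coefficient of index above $r$. So the Taylor polynomial $s$ of $S$ of order $r$ satisfies $\|S-s\|=O^*(\sqrt\eta)$. Its coefficients are bounded by $2$, and $s(0)=\gamma g$. Multiplying $S-s$ and $P-z^r$ by $\hat a$, we see that the polynomials $\hat b-\hat as$ and $\hat c-\hat az^r$ have coefficients $O^*(\sqrt\eta)$. The same then holds for $b-as$ and $c-az^r$.

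Let $\Psi=z^{2n}-zs+1$, which is monic of degree $2n$. The last relation of (\ref{eq:constraints}) now reads
\begin{equation}\label{eq:prod}
a(\zeta)\Psi(\zeta)=O^*(\sqrt\eta)\qquad\text{if }\Phi(\zeta)=0 .
\end{equation}
As $a$ is real, $|a|$ takes one value at the two roots of $\phi_j$. Let $J$ consist of $n$ indices for which this value is largest, and let $a_*$ be the least of these $n$ values. Then $|a|\le a_*$ at $2n+2$ roots of $\Phi$. Since $\deg a\le2n$, Lagrange interpolation gives $1=a(0)=O^*(a_*)$.

By (\ref{eq:prod}), $\Psi=O^*(\sqrt\eta)$ at the $2n$ roots of $\Phi_J$. The polynomial $\Psi-\Phi_J$ has degree less than $2n$, so, by interpolation again, its coefficients are $O^*(\sqrt\eta)$. Its coefficient of $z$ is $\sum_{j\in J}\xi_j-\gamma g$. Thus
\[
\sum_{j\in J}\xi_j-g=O^*(\sqrt\eta).
\]
The left-hand side is an integer multiple of $h$. It must vanish if $\eta=2^{-\sigma'}$, where $\sigma'$ is a large enough fixed polynomial in the bit length. By (\ref{eq:ss}), the instance is then positive.

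For this $\eta$, steps iii) and iv) show that $(\gamma A,\gamma B)$ is stabilizable if and only if the instance is positive.~$\Box$

\medskip
Adding zero rows and columns extends Theorem~\ref{th:two} to all fixed $k_2\ge2$ and $m\ge1$. We turn to the positive result. It follows the central polynomial method of Henrion, \v Sebek and Ku\v cera \cite{HSK}, in which a multiplier chosen beforehand makes the design convex. We show that a quasi-polynomial list of multipliers serves all plants at once.

\medskip
{\bf Proof of Theorem~\ref{th:qp}.} Let $\|\cdot\|_1$ be the sum of the moduli of the coefficients of a power series in $(z,w)$. This norm is submultiplicative and bounds the supremum on the closed bidisc. Put $\Lambda=2k/\varepsilon$ and $D=\varepsilon^{-1}\lceil\log_2(8\Lambda)\rceil$. Consider all the polynomials $L$ of total degree at most $D$, with $\|L\|_1\le\Lambda$, whose coefficients are integer multiples of $1/(8(D+1)^2)$. There are at most
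\[
\big(16\Lambda(D+1)^2+1\big)^{(D+1)^2}=\exp\big(O(\varepsilon^{-2}\log^3(k/\varepsilon))\big)
\]
of them. For each one, set $E_L=\sum_{i<8\Lambda}L^i/i!$ and look for $K$ such that
\begin{equation}\label{eq:lp}
\|E_L\,\chi-1\|_1\le1/2 .
\end{equation}
With one input, $\ch i$ being the determinant of a rank-one perturbation, it is affine in $K$. So (\ref{eq:lp}) is a linear program of polynomial size. Any solution is stabilizing, because $\chi$ then has no zero in the closed bidisc.

Conversely, assume that $\mu(\cA)\le1-\varepsilon$ for some gain. Then $\chi=\exp(-\sum_{j\ge1}T_j)$, where $T_j=\operatorname{tr}\big((Z\cA)^j\big)/j$ is real and homogeneous of degree $j$. On the torus $|T_j|\le k(1-\varepsilon)^j/j$, and so $\|T_j\|_1\le2k(1-\varepsilon)^j$. Consequently
\[
\sum_j\|T_j\|_1\le\Lambda,\qquad\sum_{j>D}\|T_j\|_1\le\Lambda e^{-\varepsilon D}\le1/8 .
\]
Rounding the coefficients of $\sum_{j\le D}T_j$ towards zero gives a polynomial $L$ of the list with $\|L-\sum_jT_j\|_1\le1/4$. Hence $\|e^L\chi-1\|_1\le e^{1/4}-1<0.3$. Moreover $\|\chi\|_1\le e^\Lambda$ and $\|e^L-E_L\|_1\le(e/8)^{8\Lambda}e^\Lambda\le e^{-7\Lambda}$. As $e^{-6\Lambda}<0.2$, inequality (\ref{eq:lp}) holds.~$\Box$

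\medskip
For a fixed margin, the running time is quasi-polynomial. So, unless NP has quasi-polynomial algorithms, two is the least number of inputs for which hardness survives a constant gap in $\mu$.

\section{Conclusion}

Static state feedback stabilization of 2D Roesser models is $\ER$-complete for each of the three types, already with two inputs. In the discrete case, restricting attention to plants with a deadbeat gain does not make the design easier. The classical LMI is exact for a scalar substate, and NP-hardness sets in with a substate of dimension two. These results concern static gains and the worst case. They leave room for efficient methods that use dynamic controllers or special plant structures, and Theorem~\ref{th:qp} shows that, with one input, a margin can be exploited. We have not determined whether the problem with $k_2$ fixed is $\ER$-complete, or whether it remains hard with a constant gap when several inputs are available.

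\end{document}
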